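\documentclass[12pt,letterpaper]{article}

\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\btheta}}
\newcommand{\tnew}{\btheta_{\mathrm{new}}}
\newcommand{\ybar}{\bar{y}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Noisy Blind Random Search without Monotonicity:\\
A Short Proof of Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind random search keeps one estimate of the minimizer and tests it
against randomly drawn candidates. Zhou and Jiang proved almost sure
convergence for a noisy version that pools measurements at the current
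estimate and uses a vanishing acceptance threshold. Their proof takes a
union bound over the possible times of the last acceptance and then shows
that the true loss is eventually monotone. We give a short proof that
needs neither step. The pooled noise is bounded along each sample path by
sums that do not depend on the decisions of the search. It follows that
the current estimate is nearly as good as every recent candidate, and some
recent candidate is nearly optimal. The proof gives the full theorem and
applies to every threshold of order $k^{-1/3}$ or smaller, including zero.
\end{abstract}

\section{Introduction}

When a loss function can be measured but little is known about its
structure, one can minimize it by trying points at random and keeping the
best one. The search is called blind if the trial points are drawn without
regard to earlier results \cite[Chap.~2]{spall2003}. With exact
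measurements, convergence follows from two facts: nearly optimal points
are eventually drawn, and the loss at the current estimate never rises
\cite{solis1981}, \cite[Thm.~2.1]{spall2003}. Noise destroys the second
fact, since a comparison can now be decided wrongly.

The classical remedies are to average repeated measurements and to demand
a margin of improvement before accepting a candidate
\cite{devroye1976,devroye2002,alexander2005}. Zhou and Jiang
\cite{zhoujiang2026} use both, and they save measurements by carrying the
average at the current estimate from one comparison to the next. This
average is biased, because it has survived earlier comparisons. Their main
theorem states that the search nevertheless converges almost surely. The
proof restores the second fact above by showing that the threshold
eventually dominates the comparison noise. Zhou and Spall
\cite{zhouspall2026} later condensed that proof and obtained convergence
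rates.

We show that wrong decisions do not have to be prevented. A wrong decision
at iteration $k$ costs $O(k^{-1/3})$ in true loss. For large $k$, one of
the last $\lceil k^{1/4}\rceil$ candidates is nearly optimal, and all the
decisions from its arrival onward cost $O(k^{1/4}k^{-1/3})$ in total,
which tends to zero. The only probabilistic tools needed to make this
precise are the subgaussian tail bound and the first Borel--Cantelli
lemma.

\section{The Algorithm}
\label{sec:algorithm}

Let $L$ be a real valued loss on $\Theta\subseteq\R^p$. A measurement at
$\btheta$ returns $y(\btheta)=L(\btheta)+\epsilon$, where $\epsilon$ is
noise. We state the algorithm of \cite{zhoujiang2026} for a general
sequence of real thresholds $\tau_k$.

\begin{enumerate}
\item \textbf{Initialization:} Choose an integer $k_0\ge1$ and a point
      $\thh_{k_0}\in\Theta$. Store the mean $\ybar(\thh_{k_0})$ of $k_0$
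      measurements at this point.
\item \textbf{Search step (iteration $k=k_0,k_0+1,\ldots$):}
  \begin{itemize}
  \item Draw a candidate $\tnew(k+1)\in\Theta$, and let
        $\ybar(\tnew(k+1))$ be the mean of $k+1$ new measurements there.
        The candidate is accepted exactly when
        \begin{equation}
          \ybar(\tnew(k+1))<\ybar(\thh_k)-\tau_k.
          \label{eq:test}
        \end{equation}
  \item \emph{On acceptance,} the candidate and its mean become
        $\thh_{k+1}$ and $\ybar(\thh_{k+1})$.
  \item \emph{On rejection,} $\thh_{k+1}=\thh_k$, and one extra
        measurement $y_{k+1}(\thh_k)$ is pooled with the stored ones:
        \[
          \ybar(\thh_{k+1})
            =\frac{k\,\ybar(\thh_k)+y_{k+1}(\thh_k)}{k+1}.
        \]
  \end{itemize}
\end{enumerate}
The threshold used in \cite{zhoujiang2026,zhouspall2026} is
\begin{equation}
  \tau_k=c\sigma\sqrt{\frac{\log(k+1)}{k}},\qquad c>2\sqrt2,
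  \label{eq:original}
\end{equation}
with $\sigma$ as in Assumption~A2 below.

\medskip
\noindent\emph{Relation to prior convergence proofs.}\par
\noindent The proof in \cite[Sec.~3]{zhoujiang2026} has eight parts. It
splits the pooled noise at the last acceptance, introduces a comparison
error for each pair consisting of an iteration and a possible acceptance
time, and takes a union bound over these pairs. The bound is summable
because $c>2\sqrt2$. Eventual monotonicity, the second Borel--Cantelli
lemma, and an argument that good candidates are eventually accepted then
give convergence. The only other proof we know, the condensed one in
\cite[Thm.~1]{zhouspall2026}, follows the same route and quotes the union
bound from \cite{zhoujiang2026}.

Two ingredients of our proof appear in these papers.
Identity~\eqref{eq:pooled} below is the splitting in
\cite[Eq.~(2)]{zhoujiang2026}, written with partial sums. We bound its
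three terms separately on each sample path, so the family indexed by pairs
is never needed. Comparing the current estimate with the best candidate in
a window of iterations is a device used for rates in
\cite[proof of Thm.~2]{zhouspall2026}, where the comparison is deduced
from eventual monotonicity. We take a window so short that monotonicity is
unnecessary, and for this reason crude noise bounds suffice. The general
practice of bounding all sample sizes first and substituting the selected
one afterward is older; Zhou and Jiang point to Devroye
\cite{devroye1976b} for it.

\section{Convergence Analysis}
\label{sec:analysis}

We begin with the noise model and the one tail estimate that we use.

\begin{definition}[Subgaussian noise]
A centered random variable $X$ is called subgaussian with variance proxy
$\sigma^2$ when $\E[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}$ for all
real $\lambda$.
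\end{definition}
A variance proxy can always be increased, so we take $\sigma>0$. If $T$ is
a sum of $k$ independent variables of this kind, then
$\E[e^{\lambda T}]\le e^{k\lambda^2\sigma^2/2}$. Markov's inequality with
$\lambda=\pm t/(k\sigma^2)$ gives the standard bound
\cite[Sec.~2.1]{wainwright2019}
\begin{equation}
  \Prob(|T|>t)\le2\exp\bigl(-t^2/(2k\sigma^2)\bigr),\qquad t>0.
  \label{eq:tail}
\end{equation}

The assumptions are those of \cite{zhoujiang2026}.
\begin{itemize}
\item[\textbf{A1}] \emph{(Separation).} The loss attains its minimum at
      $\btheta^*\in\Theta$, and for each $\eta>0$ the infimum of $L$ over
      $\{\btheta\in\Theta:\|\btheta-\btheta^*\|\ge\eta\}$ is strictly
      larger than $L(\btheta^*)$.
\item[\textbf{A2}] \emph{(Noise).} The noise terms of all measurements are
      i.i.d., centered, and subgaussian with variance proxy $\sigma^2$.
\item[\textbf{A3}] \emph{(Reachability).} The candidates are independent
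      of one another and of the noise, with laws that are prescribed
      beforehand and may vary with $k$. For each $\eta>0$ there is a
      $\delta(\eta)>0$ such that
      \[
        \Prob\bigl(L(\tnew(k))<L(\btheta^*)+\eta\bigr)\ge\delta(\eta)
        \qquad\text{for all }k>k_0.
      \]
\end{itemize}
The threshold \eqref{eq:original} is $O(k^{-1/3})$, so the following
statement contains \cite[Thm.~1]{zhoujiang2026}.

\begin{theorem}
\label{thm:main}
Assume A1--A3, and let $\tau_k=O(k^{-1/3})$. Then, with probability one,
\[
  L(\thh_k)\to L(\btheta^*),\qquad
  \ybar(\thh_k)\to L(\btheta^*),\qquad
  \thh_k\to\btheta^*.
\]
\end{theorem}

\begin{proof}
There are two parts. Part~I shows that the stored average is accurate to
within $O(k^{-1/3})$. Part~II compares the current estimate with the last
$\lceil k^{1/4}\rceil$ candidates.

\subsubsection*{Part I: The pooled noise}
Let $U_k$ be the total noise in the $k$ measurements that form
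$\ybar(\tnew(k))$, or in the initial measurements if $k=k_0$. Draw the
noise for the extra measurements in advance as an i.i.d.\ sequence
$\zeta_1,\zeta_2,\ldots$, with iteration $k$ using $\zeta_{k+1}$ if it
rejects. Unused terms are ignored, so the law of the search is unchanged.
Put $W_k=\zeta_1+\dots+\zeta_k$.

Both $U_k$ and $W_k$ are sums of $k$ independent noise terms. By
\eqref{eq:tail}, each exceeds $k^{2/3}$ in absolute value with probability
at most $2\exp(-k^{1/3}/(2\sigma^2))$, which is summable. By the first
Borel--Cantelli lemma, there is almost surely a finite random $C$ such
that
\begin{equation}
  |U_k|\le Ck^{2/3}\quad\text{and}\quad|W_k|\le Ck^{2/3}
  \qquad\text{for all }k\ge k_0.
  \label{eq:sums}
\end{equation}
Enlarge $C$ so that also $|\tau_k|\le Ck^{-1/3}$ for all $k\ge k_0$.

Let $S_k=k\,[\ybar(\thh_k)-L(\thh_k)]$ be the total noise in the stored
average. Then $S_{k_0}=U_{k_0}$, an acceptance gives $S_{k+1}=U_{k+1}$,
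and a rejection gives $S_{k+1}=S_k+\zeta_{k+1}$. By induction, on every
sample path,
\begin{equation}
  S_k=U_n+W_k-W_n\qquad\text{for some }n\text{ with }k_0\le n\le k.
  \label{eq:pooled}
\end{equation}
Whatever $n$ is, \eqref{eq:sums} gives $|S_k|\le3Ck^{2/3}$.

\subsubsection*{Part II: The recent candidates}
Write $g_k=L(\thh_k)-L(\btheta^*)$ and $h_k=L(\tnew(k))-L(\btheta^*)$ for
the two gaps, which are nonnegative. The test \eqref{eq:test} reads
$h_{k+1}<g_k+r_k$, where
\[
  r_k=\frac{S_k}{k}-\frac{U_{k+1}}{k+1}-\tau_k,
\]
and $|r_k|\le5Ck^{-1/3}$ by Part~I. On acceptance,
$g_{k+1}=h_{k+1}<g_k+r_k$. On rejection, $g_{k+1}=g_k\le h_{k+1}-r_k$. In
both cases,
\begin{equation}
  g_{k+1}\le\min\{g_k,\,h_{k+1}\}+5Ck^{-1/3}.
  \label{eq:step}
\end{equation}

Let $m=\lceil k^{1/4}\rceil$, with $k$ so large that $k-m\ge k_0$. For
$k-m<j\le k$, apply \eqref{eq:step} once to pass from $h_j$ to $g_j$, and
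then repeatedly to pass from $g_j$ to $g_k$. This takes at most $m$ steps,
each with index at least $k-m$. Hence
\begin{equation}
  0\le g_k\le\min_{k-m<j\le k}h_j+5Cm(k-m)^{-1/3}.
  \label{eq:window}
\end{equation}
The last term is $O(k^{-1/12})$. For each $\eta>0$, A3 gives
\[
  \Prob\Bigl(\min_{k-m<j\le k}h_j\ge\eta\Bigr)
    \le(1-\delta(\eta))^m\le\exp\bigl(-\delta(\eta)k^{1/4}\bigr),
\]
which is summable in $k$. The first Borel--Cantelli lemma, applied with
$\eta=1,\frac12,\frac13,\ldots$, shows that the minimum in
\eqref{eq:window} tends to zero almost surely. Thus
$L(\thh_k)\to L(\btheta^*)$ almost surely. On the same event, A1 forces
$\thh_k\to\btheta^*$, and
$\ybar(\thh_k)=L(\thh_k)+S_k/k\to L(\btheta^*)$ by Part~I.
\end{proof}

The two remarks below are not needed for Theorem~\ref{thm:main}.

\begin{remark}[Heavier tails]
Subgaussianity was used only to obtain \eqref{eq:sums}. If the noise is
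i.i.d.\ and centered with a finite eighth moment, a sum $T$ of $k$ noise
terms has $\E[T^8]=O(k^4)$, since only products with at most four distinct
indices contribute. Then $\Prob(|T|>k^{2/3})=O(k^{-4/3})$ is still
summable, and the theorem holds with the same proof. This covers Student's
$t$ noise with more than eight degrees of freedom, which A2 excludes.
\end{remark}

\begin{remark}[Eventual monotonicity]
In the course of their proof, Zhou and Jiang show that under
\eqref{eq:original} the true loss is eventually nonincreasing almost
surely. This also follows from \eqref{eq:pooled}. Put
$b_k=\sigma\sqrt{k\log(k+1)}$, so that $\tau_k=cb_k/k$, and fix $a$ with
$\sqrt2<a<c/2$. By \eqref{eq:tail},
$\Prob(|U_k|>ab_k)\le2(k+1)^{-a^2/2}$, so almost surely $|U_k|\le ab_k$
for large $k$. By the law of the iterated logarithm \cite{hartman1941},
partial sums of centered i.i.d.\ variables with finite variance are almost
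surely $O(\sqrt{k\log\log k})$, so $W_k=o(b_k)$. Since $b_k$ increases to
infinity, \eqref{eq:pooled} gives $|S_k|\le(a+o(1))b_k$. Since $b_k/k$
decreases,
\[
  r_k\le(2a-c+o(1))\,b_k/k<0\qquad\text{for large }k.
\]
Every sufficiently late acceptance therefore has $g_{k+1}<g_k+r_k<g_k$.
\end{remark}

\section{Conclusions}

The convergence theorem of Zhou and Jiang follows from two observations.
First, the pooled noise is a signed sum of three ordinary noise sums,
which obey one almost sure bound whatever the search decides. Second, good
candidates arrive so often that comparison errors have no time to
accumulate. The proof requires no union bound over acceptance times, no
matching of constants, and no monotonicity.

The argument also clarifies the role of the threshold. The choice
\eqref{eq:original} makes the true loss eventually monotone, but the search
converges even with $\tau_k=0$, so the user need not know $\sigma$. Our
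proof does use the uniformity in $k$ that A3 provides, whereas the
monotonicity argument needs only infinitely many good candidates. For
search methods that visit the neighborhood of the minimizer less and less
often, the length of the window would have to be balanced anew against the
accuracy of the comparisons.

\begin{thebibliography}{10}

\bibitem{spall2003}
J.~C. Spall, \emph{Introduction to Stochastic Search and Optimization:
Estimation, Simulation, and Control}. Wiley, 2003.

\bibitem{solis1981}
F.~J. Solis and R.~J.-B. Wets, ``Minimization by random search
techniques,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1,
pp.~19--30, 1981.

\bibitem{devroye1976}
L.~P. Devroye, ``On the convergence of statistical search,'' \emph{IEEE
Transactions on Systems, Man, and Cybernetics}, vol.~SMC-6, no.~1,
pp.~46--56, 1976.

\bibitem{devroye2002}
L.~Devroye and A.~Krzy\.{z}ak, ``Random search under additive noise,'' in
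\emph{Modeling Uncertainty}, M.~Dror, P.~L'Ecuyer, and F.~Szidarovszky,
Eds. Kluwer, 2002, pp.~383--417.

\bibitem{alexander2005}
D.~L.~J. Alexander, D.~W. Bulger, J.~M. Calvin, H.~E. Romeijn, and
R.~L. Sherriff, ``Approximate implementations of pure random search in the
presence of noise,'' \emph{Journal of Global Optimization}, vol.~31,
no.~4, pp.~601--612, 2005.

\bibitem{zhoujiang2026}
Z.~Zhou and X.~Jiang, ``Blind random search with noisy loss measurements:
Averaging, thresholding, and almost sure convergence,'' arXiv:2609.04636,
2026.

\bibitem{zhouspall2026}
Z.~Zhou and J.~C. Spall, ``Blind random search with noisy measurements:
Almost sure convergence and convergence rates,'' arXiv:2610.33302, 2026.

\bibitem{devroye1976b}
L.~P. Devroye, ``On random search with a learning memory,'' in \emph{Proc.
IEEE Conf. on Cybernetics and Society}, Washington, DC, USA, 1976,
pp.~704--711.

\bibitem{wainwright2019}
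M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\bibitem{hartman1941}
P.~Hartman and A.~Wintner, ``On the law of the iterated logarithm,''
\emph{American Journal of Mathematics}, vol.~63, no.~1, pp.~169--176,
1941.

\end{thebibliography}

\end{document}
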